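# How much can spectral bounds gain over the semidefinite relaxation of (−1,1)-quadratic optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bound of Ben-Ameur and Neto for the problem

$$(QP)\quad \min\{x^tQx \mid x\in\{-1,1\}^n\}$$

is built from the distances between $\{-1,1\}^n$ and subspaces spanned by eigenvectors of $Q$. We ask how much exact knowledge of these distances can add to the classical semidefinite relaxation. Every bound is measured from $\operatorname{tr}Q$, the mean value of the objective. We prove that the worst-case ratio of the semidefinite relaxation on orthogonal projections is $(1+o(1))\sqrt{(\pi/2)\ln n}$; for general matrices it is known to be $(1+o(1))\ln n$. The first quantity is exactly the largest factor by which the spectral bound can improve on the semidefinite one, even if the diagonal of $Q$ is modified and $Q$ is split into an arbitrary sum of matrices. We also construct maximum cut instances with nonnegative weights on which all these spectral bounds miss the optimum, in the same measure, by a factor of order $\log n$.

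*Keywords:* Unconstrained quadratic programming; Semidefinite programming; Grothendieck inequality; Maximum cut problem

## 1. Introduction

Let $Q$ be a real symmetric matrix of order $n\ge2$, and consider the problem

$$(QP)\quad Z^*(Q)=\min\{x^tQx\mid x\in\{-1,1\}^n\}.$$

It contains the maximum cut problem and is therefore NP-hard. Its classical semidefinite relaxation (Goemans and Williamson, 1995) is

$$Z_{\rm sdp}(Q)=\min\{\langle Q,X\rangle\mid X\in\mathcal E_n\},$$

where $\langle A,B\rangle=\operatorname{tr}(A^tB)$ and $\mathcal E_n$ is the set of positive semidefinite matrices with unit diagonal.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$, with orthonormal eigenvectors $v_1,\dots,v_n$. Let $d_j$ be the Euclidean distance from $\{-1,1\}^n$ to the span $Lin(v_1,\dots,v_j)$.

**Proposition 1.1** (Ben-Ameur and Neto, 2008, 2010). *We have*

$$Z^*(Q)\ \ge\ S(Q):=\lambda_1n+\sum_{j=1}^{n-1}d_j^2(\lambda_{j+1}-\lambda_j).$$

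Related bounds using a single distance appear in Malik et al. (2006) and Sun et al. (2012). The distances are hard to compute in general: finding $d_{n-1}$ is a number partitioning problem. One may therefore hope that they carry much more information than the semidefinite relaxation. The works just cited show that they can strengthen it. To our knowledge, the largest possible improvement has not been studied.

Ben-Ameur and Neto (2010) also modify the diagonal of $Q$ and, in a separate method, replace $Q$ by a sum of low-rank matrices. We give the bound $S$ both freedoms, without any rank restriction:

$$Z_{\rm shift}(Q)=\sup_{u\in\mathbb R^n}\Big\{S(Q+Diag(u))-\sum_iu_i\Big\},$$

$$Z_{\rm split}(Q)=\sup\Big\{\sum_lS(Q_l)-\sum_iu_i\ \Big|\ u\in\mathbb R^n,\ \sum_lQ_l=Q+Diag(u)\Big\}.$$

Here $(Q_l)$ is any finite family of symmetric matrices. Optimizing the bound $\lambda_1n$ over diagonal modifications gives $Z_{\rm sdp}$ (Delorme and Poljak, 1993; Poljak and Rendl, 1995). Hence

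$$Z_{\rm sdp}\le Z_{\rm shift}\le Z_{\rm split}\le Z^*\le\operatorname{tr}Q.$$

To obtain ratios that do not depend on the diagonal of $Q$, we measure each value from the mean $\operatorname{tr}Q$ of the objective. Put $g^*=\operatorname{tr}Q-Z^*$, and define $g_{\rm split}$, $g_{\rm shift}$ and $g_{\rm sdp}$ likewise. For nondiagonal $Q$,

$$0<g^*(Q)\le g_{\rm split}(Q)\le g_{\rm shift}(Q)\le g_{\rm sdp}(Q).\tag{1}$$

This is the normalization of Charikar and Wirth (2004). If $Q$ is the weighted adjacency matrix of a graph of total weight $w$, the maximum cut has weight $w/2+g^*(Q)/4$.

The ratio $g_{\rm sdp}/g^*$ is $O(\log n)$ (Nemirovski et al., 1999; Megretski, 2001; Charikar and Wirth, 2004), and this order is attained (Alon et al., 2006; Khot and O'Donnell, 2009). The leading constant was found recently.

**Proposition 1.2** (Wu and Yang, 2026). *The supremum of $g_{\rm sdp}(Q)/g^*(Q)$ over nondiagonal symmetric matrices of order $n$ is $(1+o(1))\ln n$.*

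We shall also use the following classical result, which is proved by Gaussian sign rounding.

**Proposition 1.3** (Nesterov, 1998). *If $C\succeq0$ and $X\in\mathcal E_n$, then $\langle C,X\rangle\le\frac\pi2\max\{y^tCy\mid y\in\{-1,1\}^n\}$.*

Our first result is an analogue of Proposition 1.2 for orthogonal projections, in which $\ln n$ is replaced by $\sqrt{(\pi/2)\ln n}$. It does not follow from Proposition 1.3, where the trace is not subtracted. We then show, with suprema over nondiagonal symmetric matrices of order $n$, that

$$\sup_Q\frac{g_{\rm sdp}(Q)}{g_{\rm split}(Q)}=(1+o(1))\sqrt{\frac\pi2\ln n}
\qquad\text{and}\qquad
\sup_Q\frac{g_{\rm split}(Q)}{g^*(Q)}=\Theta(\log n).$$

Both statements also hold for $g_{\rm shift}$. Thus the distances can improve the semidefinite bound by an unbounded factor, but they do not improve the order of its worst-case guarantee.

We use the following notation. A *projection* is an orthogonal projection matrix. For a matrix $M$, $\|M\|$ is its operator norm and $M_{LH}$ is its submatrix with rows in $L$ and columns in $H$. The matrix $Q^\circ$ is $Q$ with its diagonal set to zero, and $\mathbf 1$ is an all-ones vector. Since $z^tQ^\circ z$ is affine in each coordinate of $z$,

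$$g^*(Q)=\max_{z\in[-1,1]^n}\big(-z^tQ^\circ z\big),\qquad g_{\rm sdp}(Q)=\max_{X\in\mathcal E_n}\big(-\langle Q^\circ,X\rangle\big).\tag{2}$$

Section 2 treats the distance to a single subspace. Section 3 compares the spectral bounds with the semidefinite relaxation. Section 4 constructs the maximum cut instances, and Section 5 gives conclusions and open questions.

## 2. The distance from $\{-1,1\}^n$ to a subspace

Let $V\subseteq\mathbb R^n$ be a subspace and let $P$ be the projection onto $V^\perp$. Then $z^tPz=dist(z,V)^2$, so

$$g^*(P)=\operatorname{codim}V-dist(\{-1,1\}^n,V)^2.$$

Let $\kappa_n$ be the supremum of $g_{\rm sdp}(P)/g^*(P)$ over nondiagonal projections of order $n$. It is also the supremum over nondiagonal symmetric matrices with two distinct eigenvalues, since these have the form $\lambda_1I+(\lambda_n-\lambda_1)P$.

**Theorem 2.1.** *As $n\to\infty$, $\kappa_n=(1+o(1))\sqrt{\frac\pi2\ln n}$.*

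The two inequalities are Propositions 2.4 and 2.6 below.

### 2.1. The blocks of a projection

The identity $P^2=P$ allows $g^*(P)$ to control the diagonal of $P$.

**Proposition 2.2.** *If $P$ is a projection with diagonal entries $p_1,\dots,p_n$, then $\sum_jp_j\sqrt{1-p_j}\le\frac\pi2\,g^*(P)$.*

**Proof.** Put $R=I-P$, so that $R^\circ=-P^\circ$. Let $\gamma$ be a centered Gaussian vector with covariance $R$, and let $z_i=\operatorname{sign}\gamma_i$. A row of $R$ with $R_{ii}=0$ vanishes, and we omit such indices. The Gaussian arcsine formula, (2), and the inequality $t\arcsin t\ge t^2$ give

$$g^*(P)\ge\frac2\pi\sum_{i\ne j}R_{ij}\arcsin\frac{R_{ij}}{\sqrt{R_{ii}R_{jj}}}\ge\frac2\pi\sum_{i\neq j}\frac{R_{ij}^2}{\sqrt{R_{ii}R_{jj}}}.$$

Now $R_{ii}\le1$, and $R^2=R$ gives $\sum_{i:\,i\ne j}R_{ij}^2=R_{jj}(1-R_{jj})$. So the right-hand side is at least $\frac2\pi\sum_j\sqrt{R_{jj}}\,(1-R_{jj})$. □

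Given $0<\eta\le1/2$, partition the indices into

$$L=\{i\mid p_i<1-\eta\},\qquad H=\{j\mid p_j\ge1-\eta\}.$$

Put $A=P_{LL}$, $B=-P_{LH}$ and $C=I-P_{HH}$. The matrices $A$ and $C$ are positive semidefinite. Terms involving an empty block are zero.

**Proposition 2.3.** *Let $g=g^*(P)$.*

*(i) We have $\operatorname{tr}A\le\dfrac{\pi g}{2\sqrt\eta}$, $\ \operatorname{tr}C\le\pi\sqrt\eta\,g$ and $\sum_{i,j}|B_{ij}|\le\pi\sqrt n\,g$.*

*(ii) For all $x\in[-1,1]^L$ and $y\in[-1,1]^H$,*

$$2x^tBy-x^tAx+y^tCy\le g+\operatorname{tr}C.$$

*(iii) For every symmetric $X$ with diagonal entries in $[0,1]$,*

$$-\langle P^\circ,X\rangle\le2\langle B,X_{LH}\rangle-\langle A,X_{LL}\rangle+\langle C,X_{HH}\rangle+\operatorname{tr}A.$$

**Proof.** On $L$ we have $\sqrt{1-p_i}\ge\sqrt\eta$, so Proposition 2.2 gives the bound on $\operatorname{tr}A$. On $H$ we have $p_j\ge1/2$, so it gives

$$\sum_{j\in H}\sqrt{1-p_j}\le\pi g.$$

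The other two bounds in (i) follow, because for $j\in H$ we have $1-p_j\le\sqrt\eta\sqrt{1-p_j}$ and

$$\sum_{i\in L}|B_{ij}|\le\sqrt n\,\Big(\sum_{i:\,i\ne j}P_{ij}^2\Big)^{1/2}\le\sqrt n\sqrt{1-p_j}.$$

For every symmetric $X$,

$$-\langle P^\circ,X\rangle=2\langle B,X_{LH}\rangle-\langle A,X_{LL}\rangle+\langle C,X_{HH}\rangle+\sum_{i\in L}A_{ii}X_{ii}-\sum_{j\in H}C_{jj}X_{jj}.$$

This proves (iii). Taking $X=zz^t$ with $z=(x,y)$ and using (2) proves (ii). □

### 2.2. An upper bound

The rounding of Charikar and Wirth (2004) divides every coordinate of a Gaussian vector by a threshold $T$ and truncates, which loses a factor $T^2$. For a projection we only need to divide the coordinates in $L$. The term $y^tCy$ has the favorable sign, so the coordinates in $H$ can be rounded to $\pm1$. The loss is then of order $T$.

**Proposition 2.4.** *We have $\kappa_n\le\sqrt{\frac\pi2\ln n}+O\big((\ln n)^{1/4}\big)$.*

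**Proof.** Let $n$ be large, let $P$ be a nondiagonal projection, and put

$$g=g^*(P),\qquad T=\sqrt{\ln n+4\ln\ln n},\qquad\varepsilon=\sqrt n\,e^{-T^2/2}=(\ln n)^{-2}.$$

Use the blocks of Section 2.1 with $\eta=1/T$. All implicit constants below are absolute.

Let $X\in\mathcal E_n$ attain $g_{\rm sdp}(P)$, and write it as the Gram matrix of unit vectors $w_1,\dots,w_n$. Define

$$a=\langle A,X_{LL}\rangle\ge0,\qquad\sigma_j=\Big\|\sum_{i\in L}B_{ij}w_i\Big\|_2\quad(j\in H),\qquad\sigma=\sum_{j\in H}\sigma_j.$$

Then $\langle B,X_{LH}\rangle\le\sigma$. Propositions 1.3 and 2.3(ii), the latter with $x=0$, give $\langle C,X_{HH}\rangle\le\frac\pi2(g+\operatorname{tr}C)$. By parts (i) and (iii) of Proposition 2.3,

$$g_{\rm sdp}(P)\le2\sigma-a+O(\sqrt T)\,g.\tag{3}$$

Let $\gamma\in\mathbb R^L$ be a centered Gaussian vector with covariance $X_{LL}$. Put $\tau_i=\gamma_i$ if $|\gamma_i|>T$, and $\tau_i=0$ otherwise. Each $\gamma_i$ is standard normal, so

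$$\Pr(\tau_i\ne0)\le e^{-T^2/2},\qquad\mathbb E|\tau_i|\le e^{-T^2/2},\qquad\mathbb E\tau_i^2\le2Te^{-T^2/2}.$$

Let $\Omega$ be the event that $\tau$ has at most $\sqrt n$ nonzero entries. By Markov's inequality, $\Pr(\Omega^c)\le\varepsilon$. Set

$$x=1_\Omega\,\frac{\gamma-\tau}{T}\in[-1,1]^L,\qquad y=\operatorname{sign}(B^t\gamma)\in[-1,1]^H.$$

The variable $(B^t\gamma)_j$ is centered Gaussian with variance $\sigma_j^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[1_\Omega|(B^t\gamma)_j|\big]\ge\beta\sigma_j,\qquad\text{where }\beta=\sqrt{2/\pi}-\sqrt\varepsilon.$$

Moreover $\mathbb E|\tau^tBy|\le e^{-T^2/2}\sum_{i,j}|B_{ij}|\le\pi\varepsilon g$. Hence

$$\mathbb E[x^tBy]\ge\frac{\beta\sigma-\pi\varepsilon g}{T}.\tag{4}$$

Since $A\succeq0$, on $\Omega$ we have

$$\tau^tA\tau\le\Big(\sum_i|\tau_i|\sqrt{A_{ii}}\Big)^2\le\sqrt n\sum_iA_{ii}\tau_i^2.$$

Using $(\gamma-\tau)^tA(\gamma-\tau)\le2\gamma^tA\gamma+2\tau^tA\tau$, we obtain

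$$\mathbb E[x^tAx]\le\frac{2}{T^2}\big(a+2T\varepsilon\operatorname{tr}A\big)\le\frac{2a}{T^2}+2\pi\varepsilon g.\tag{5}$$

Take expectations in Proposition 2.3(ii), drop the nonnegative term $y^tCy$, and insert (4) and (5):

$$\frac{2\beta\sigma}{T}-\frac{2a}{T^2}\le\Big(1+\frac{\pi}{\sqrt T}+4\pi\varepsilon\Big)g.$$

For large $n$ we have $\beta\ge2/T$, so the left-hand side is at least $\frac\beta T(2\sigma-a)$. Therefore

$$2\sigma-a\le\big(\sqrt{\pi/2}\;T+O(\sqrt T)\big)\,g.$$

Together with (3) and $T=\sqrt{\ln n}+o(1)$, this proves the claim. □

The proof compares $g$ with only three distributions: that of Proposition 2.2, Gaussian sign rounding on $H$, and the pair $(x,y)$. The best of these three roundings therefore achieves the stated ratio in expectation.

### 2.3. A matching lower bound

Well-spread unit vectors are the usual starting point for lower bounds of this type (Alon et al., 2006; Wu and Yang, 2026). We need the following form of a standard net argument.

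**Proposition 2.5.** *Fix $\delta>0$. For all large $N$ there is a matrix $W$ with $N$ rows, each of Euclidean norm one, such that every $h$ in its column space satisfies*

$$\|h\|_1\le\theta N\|h\|_\infty,\qquad\text{where }\theta=\frac{1+\delta}{\sqrt{\pi\ln N}}.$$

**Proof.** Fix $\alpha\in(0,1)$, and put $k=\lceil\ln^2N\rceil$ and $t=\sqrt{2(1-\alpha)\ln N}$. Let $\Gamma$ be an $N\times k$ matrix of independent standard normal entries. Since $k/\ln N\to\infty$, with probability tending to one all its row norms lie in $[(1-\alpha)\sqrt k,(1+\alpha)\sqrt k]$.

For a fixed unit vector $z$, the vector $\Gamma z$ is standard Gaussian in $\mathbb R^N$. The $\ell_1$ norm is $\sqrt N$-Lipschitz, so Gaussian concentration gives

$$\Pr\big(\|\Gamma z\|_1>(\sqrt{2/\pi}+\alpha)N\big)\le e^{-\alpha^2N/2}.$$

For large $N$, each coordinate exceeds $t$ in absolute value with probability at least $N^{-1+\alpha/2}$. Hence

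$$\Pr(\|\Gamma z\|_\infty<t)\le\exp(-N^{\alpha/2}).$$

The unit sphere of $\mathbb R^k$ has a $(1/k)$-net with at most $(3k)^k=\exp(O(\ln^3N))$ points. So there is a matrix $\Gamma$ satisfying the row bounds for which neither bad event occurs at any point of the net.

Moving a unit vector $z$ to the net changes each coordinate of $\Gamma z$ by at most $2/\sqrt k\le\alpha$. Let $W$ be $\Gamma$ with its rows normalized. For every unit vector $z$,

$$\frac{\|Wz\|_1}{N\|Wz\|_\infty}\le\frac{1+\alpha}{1-\alpha}\cdot\frac{\sqrt{2/\pi}+2\alpha}{t-\alpha}.$$

This is at most $\theta$ when $\alpha$ is small enough in terms of $\delta$ and $N$ is large. □

**Proposition 2.6.** *We have $\kappa_n\ge(1-o(1))\sqrt{\frac\pi2\ln n}$.*

**Proof.** Take $W$ and $\theta$ from Proposition 2.5, and put

$$\rho=1/\ln N,\qquad q=\lceil\ln^3N\rceil,\qquad m=Nq.$$

The variables form two arrays $x\in\mathbb R^{N\times m}$ and $y\in\mathbb R^{N\times q}$, so their number is $n_N=(N+1)m$. Let $\bar x\in\mathbb R^N$ be the vector of row means of $x$. Define

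$$V=\{(x,y)\mid\bar x\text{ is in the column space of }W,\ \ y_{ij}=\rho\,\bar x_i\text{ for all }i,j\}.$$

Let $P$ be the projection onto $V^\perp$. Then $m\le\operatorname{tr}P\le m+N$.

We first bound $g^*(P)$. Let $(x,y)$ be a sign vector and let $(x',y')\in V$. Put $h=\bar x'$ and $\omega=\max\{0,\|h\|_\infty-1\}$. Viewing the arrays as vectors, we have

$$\|x-x'\|_2^2\ge m\|\bar x-h\|_2^2\ge m\omega^2,$$

$$\|y-y'\|_2^2\ge m-2\rho q\|h\|_1\ge m-2m\rho\theta(1+\omega).$$

Since $\omega^2-2\rho\theta\omega\ge-\rho^2\theta^2$, the sum is at least $m(1-2\rho\theta-\rho^2\theta^2)$. As $q\rho\theta\to\infty$, it follows that

$$g^*(P)\le N+m(2\rho\theta+\rho^2\theta^2)=(2+o(1))\,m\rho\theta.$$

We now bound $g_{\rm sdp}(P)$. For each column $w$ of $W$, let $z_w=(x,y)$ have all entries of row $i$ equal to $w_i$, in both arrays. The rows of $W$ are unit vectors, so $X=\sum_wz_wz_w^t$ belongs to $\mathcal E_{n_N}$. The point $(x,\rho y)$ lies in $V$, so $z_w^tPz_w\le(1-\rho)^2q\|w\|_2^2$. Summing over the columns gives $\langle P,X\rangle\le(1-\rho)^2m$. Hence

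$$g_{\rm sdp}(P)\ge m(2\rho-\rho^2).$$

Thus $\kappa_{n_N}\ge(1-o(1))/\theta$. Padding with zero rows and columns shows that $\kappa_n$ is nondecreasing. Given $n$, take the largest $N$ with $n_N\le n$. Then $\ln N=(\frac12+o(1))\ln n$, and the claim follows because $\delta$ is arbitrary. □

## 3. Comparison with the semidefinite relaxation

The spectral bounds amount to writing $Q$, up to its diagonal, as a nonnegative combination of projections and solving each piece exactly.

**Proposition 3.1.** *For every symmetric matrix $Q$,*

$$g_{\rm split}(Q)=\inf\Big\{\sum_lc_l\,g^*(P_l)\ \Big|\ Q^\circ=\sum_lc_lP_l^\circ\Big\},\tag{6}$$

*where the infimum is over finite families of projections $P_l$ and numbers $c_l\ge0$. For a projection $P$, we have $g_{\rm shift}(P)=g_{\rm split}(P)=g^*(P)$.*

**Proof.** Let $P_j$ be the projection onto $Lin(v_{j+1},\dots,v_n)$. Then $d_j^2=Z^*(P_j)$ and

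$$Q=\lambda_1I+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)P_j.$$

Consequently,

$$\operatorname{tr}Q-S(Q)=\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\,g^*(P_j).\tag{7}$$

If $\sum_lQ_l=Q+Diag(u)$, the resulting bound lies $\sum_l(\operatorname{tr}Q_l-S(Q_l))$ below $\operatorname{tr}Q$. Applying (7) to each $Q_l$ shows that $g_{\rm split}(Q)$ is at least the infimum in (6).

For a projection $P$ and $c\ge0$, (7) gives $\operatorname{tr}(cP)-S(cP)=c\,g^*(P)$. Choosing $Q_l=c_lP_l$ proves the reverse inequality. The case $c=1$, together with (1), proves the last assertion. □

**Theorem 3.2.** *With suprema over nondiagonal symmetric matrices of order $n$,*

$$\sup_Q\frac{g_{\rm sdp}(Q)}{g_{\rm shift}(Q)}=\sup_Q\frac{g_{\rm sdp}(Q)}{g_{\rm split}(Q)}=\kappa_n=(1+o(1))\sqrt{\frac\pi2\ln n}.$$

**Proof.** By (2), $g_{\rm sdp}$ is sublinear and depends only on $Q^\circ$. For any decomposition in (6),

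$$g_{\rm sdp}(Q)\le\sum_lc_l\,g_{\rm sdp}(P_l)\le\kappa_n\sum_lc_l\,g^*(P_l).$$

Hence $g_{\rm sdp}\le\kappa_n\,g_{\rm split}\le\kappa_n\,g_{\rm shift}$. Conversely, on projections both ratios equal $g_{\rm sdp}/g^*$ by Proposition 3.1. Theorem 2.1 gives the asymptotic value. □

In the language of cutting planes, each subspace $V$ gives a *distance inequality*

$$\langle P,X\rangle\ge dist(\{-1,1\}^n,V)^2,\qquad P\text{ the projection onto }V^\perp.\tag{8}$$

It is valid for all matrices $xx^t$ with $x\in\{-1,1\}^n$. Hyperplanes give the gap inequalities of Laurent and Poljak (1996), which imply positive semidefiniteness and the triangle and hypermetric inequalities. By the definition of $\kappa_n$, for every $X\in\mathcal E_n$ the matrix $I+X^\circ/\kappa_n$ satisfies all the inequalities (8), and no smaller positive denominator has this property.

## 4. Worst-case instances of the maximum cut problem

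Proposition 1.2 and Theorem 3.2 show that $g_{\rm split}/g^*$ can be of order at least $\sqrt{\log n}$. They leave open the possibility that the spectral bounds are always within $O(\sqrt{\log n})$ of the optimum. We now rule this out.

### 4.1. A certificate against all spectral bounds

**Proposition 4.1.** *Let $X$ be a symmetric matrix. Suppose that there are random vectors $\xi,\zeta\in[-1,1]^n$ with*

$$\mathbb E[\xi\zeta^t]=X,\qquad\mathbb E[\xi\xi^t]\preceq X\preceq\mathbb E[\zeta\zeta^t].\tag{9}$$

*Then $-\langle Q^\circ,X\rangle\le6\,g_{\rm split}(Q)$ for every symmetric matrix $Q$.*

**Proof.** By (9), the diagonal entries of $X$ lie in $[0,1]$. Let $P$ be a projection, and take $\eta=1/2$ in Proposition 2.3. Apply part (ii) to $x=\xi_L$ and $y=\zeta_H$ and take expectations. Since $A,C\succeq0$, (9) gives

$$2\langle B,X_{LH}\rangle-\langle A,X_{LL}\rangle+\langle C,X_{HH}\rangle\le g^*(P)+\operatorname{tr}C.$$

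Parts (iii) and (i) now yield

$$-\langle P^\circ,X\rangle\le g^*(P)+\operatorname{tr}C+\operatorname{tr}A\le(1+\pi\sqrt2)\,g^*(P)\le6\,g^*(P).$$

The claim follows from (6). □

### 4.2. An auxiliary quadratic form

We shall obtain (9) from the inequalities $\Sigma^2\preceq\Sigma\preceq I$ for a suitable matrix $\Sigma$. The next result supplies a quadratic form that has negative inner product with $\Sigma$, but is almost nonnegative on the symmetric convex hull of the columns of $I$ and $\Sigma$. The use of a random rotation is in the spirit of Kashin (1977). The union bound over sparse vectors is the standard one for restricted isometries (Baraniuk et al., 2008).

We use concentration on the rotation group (see Meckes, 2019, Chapter 5). There is an absolute constant $c_0>0$ such that, if $k\ge3$, $O$ is Haar distributed on $SO(k)$, and $f$ is $\Lambda$-Lipschitz for the Frobenius norm, then

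$$\Pr\big(f(O)\le\mathbb Ef(O)-t\big)\le\exp(-c_0kt^2/\Lambda^2)\qquad(t>0).\tag{10}$$

**Proposition 4.2.** *There is an absolute constant $c_1>0$ with the following property. For every sufficiently large multiple $k$ of $3$, there are symmetric matrices $\Sigma$ and $F$ of order $k$ such that*

$$0\preceq\Sigma\preceq I,\qquad\|F\|\le108,\qquad\operatorname{tr}(F\Sigma)=-k,$$

*and, for all $a,b\in\mathbb R^k$,*

$$(a+\Sigma b)^tF(a+\Sigma b)\ge-\frac{c_1}{k}\big(\|a\|_1+\|b\|_1\big)^2.\tag{11}$$

**Proof.** Let $\Sigma_0$ be diagonal with entries $\frac13,\frac23,1$, each repeated $k/3$ times. Let $F_0$ be diagonal with corresponding entries $\frac{135}2,-108,\frac{93}2$. Direct calculation gives

$$\operatorname{tr}F_0=2k,\qquad\operatorname{tr}(F_0\Sigma_0)=-k,\qquad\operatorname{tr}(F_0\Sigma_0^2)=2k.$$

For $O$ Haar distributed on $SO(k)$, put $\Sigma=O\Sigma_0O^t$ and $F=OF_0O^t$. Only (11) remains to be checked. Its left-hand side is $w^tGw$, where $w=(a,b)$ and

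$$G=\begin{pmatrix}F&F\Sigma\\ \Sigma F&\Sigma F\Sigma\end{pmatrix}.$$

We have $\|G\|\le216$, and rotation invariance gives

$$\mathbb EG=\begin{pmatrix}2I&-I\\-I&2I\end{pmatrix}\succeq I.$$

The matrix $G$ is a fixed matrix conjugated by $O\oplus O$. For a unit vector $w$, the function $O\mapsto w^tGw$ is therefore $432$-Lipschitz. By (10), $\Pr(w^tGw\le3/4)\le e^{-c_2k}$ for an absolute constant $c_2>0$.

Let $s=\lceil\alpha k\rceil$. On the unit sphere of each $s$-dimensional coordinate subspace of $\mathbb R^{2k}$, choose a $(1/1728)$-net with at most $3457^s$ points. If $\alpha>0$ is a small enough absolute constant and $k$ is large, the total number of points is at most

$$\binom{2k}{s}3457^s\le e^{c_2k/2}.$$

So we can fix $O$ with $w^tGw>3/4$ at all these points. On the unit sphere, $w\mapsto w^tGw$ is $432$-Lipschitz. It follows that $w^tGw\ge\frac12\|w\|_2^2$ whenever $w$ has at most $s$ nonzero entries.

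Write an arbitrary $w$ as $w'+w''$, where $w'$ keeps the $s$ entries of largest absolute value. Then

$$\|w''\|_2^2\le\|w''\|_\infty\|w''\|_1\le\|w\|_1^2/s,$$

$$w^tGw\ge\tfrac12\|w'\|_2^2-432\|w'\|_2\|w''\|_2-216\|w''\|_2^2\ge-10^5\|w''\|_2^2.$$

This proves (11) with $c_1=10^5/\alpha$. □

### 4.3. The instances

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for every $n\ge2$, some nonzero symmetric matrix $Q$ of order $n$ with nonnegative entries and zero diagonal satisfies*

$$g_{\rm shift}(Q)\ge g_{\rm split}(Q)\ge c\,(\ln n)\,g^*(Q).$$

*Consequently, the worst-case values of $g_{\rm shift}/g^*$ and $g_{\rm split}/g^*$ are $\Theta(\log n)$, both for $(QP)$ and for maximum cut with nonnegative weights.*

**Proof.** By (1), we may assume that $n$ is large. Let $k$ be the largest multiple of $3$ with $100^k\le n$, and take $\Sigma$ and $F$ from Proposition 4.2.

*Step 1: embedding in a cube.* Define a norm on $\mathbb R^k$ by

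$$\nu(z)=\min\{\|a\|_1+\|b\|_1\mid z=a+\Sigma b\}.$$

Its dual norm is $\nu^*(u)=\max\{\|u\|_\infty,\|\Sigma u\|_\infty\}$. We have $\nu(z)\ge\|z\|_2$, and (11) gives $z^tFz\ge-c_1\nu(z)^2/k$.

The unit ball of $\nu^*$ contains a $(1/2)$-net, for the norm $\nu^*$, with at most $5^k$ points. Let $U$ be the matrix whose rows are these points and their negatives. It has $N\le2\cdot5^k$ rows, and

$$\mathbf 1^tU=0,\qquad\|Uz\|_\infty\ge\tfrac12\nu(z)\ge\tfrac12\|z\|_2\quad(z\in\mathbb R^k).\tag{12}$$

All entries of $U$ and $U\Sigma$ lie in $[-1,1]$. By (12), the left inverse $U^+=(U^tU)^{-1}U^t$ exists and $\|U^+\|\le2$. Let $\Pi=UU^+$ be the projection onto the column space of $U$.

*Step 2: the objective.* Put $\mu=432+8c_1$ and

$$M=(U^+)^tFU^++\frac{8c_1}{k}(I-\Pi)+\mu\mathbf 1\mathbf 1^t.$$

The first two terms together have norm at most $\mu$, so all entries of $M$ lie in $[0,2\mu]$. Also $U^tMU=F$.

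Given $h\in[-1,1]^N$, put $z=U^+h$ and $\omega=\|(I-\Pi)h\|_2$. By (12), $\nu(z)\le2\|\Pi h\|_\infty\le2(1+\omega)$. Hence

$$h^tMh\ge-\frac{4c_1}{k}(1+\omega)^2+\frac{8c_1}{k}\omega^2\ge-\frac{8c_1}{k}.\tag{13}$$

To make the trace small, replace each variable by $m=Nk$ copies, and set

$$Q=m^{-2}\,M\otimes\mathbf 1_m\mathbf 1_m^t.$$

Its order is $N^2k\le4k\cdot25^k\le100^k\le n$. We have $x^tQx=\bar x^tM\bar x$, where $\bar x$ is the vector of means of the $N$ groups of copies. Moreover $\operatorname{tr}Q=\operatorname{tr}M/m\le2\mu/k$. By (13),

$$g^*(Q)\le\frac{2\mu+8c_1}{k}.\tag{14}$$

*Step 3: the certificate.* Let $\widetilde U$ be $U$ with each row repeated $m$ times, and let $e_j$ be a uniformly random standard basis vector of $\mathbb R^k$. Put

$$X=\frac1k\widetilde U\Sigma\widetilde U^t,\qquad\xi=\widetilde U\Sigma e_j,\qquad\zeta=\widetilde Ue_j.$$

The entries of $\xi$ and $\zeta$ lie in $[-1,1]$, and

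$$\mathbb E[\xi\zeta^t]=X,\qquad\mathbb E[\xi\xi^t]=\frac1k\widetilde U\Sigma^2\widetilde U^t,\qquad\mathbb E[\zeta\zeta^t]=\frac1k\widetilde U\widetilde U^t.$$

Since $\Sigma^2\preceq\Sigma\preceq I$, condition (9) holds. Furthermore,

$$\langle Q,X\rangle=\frac1k\operatorname{tr}(U^tMU\Sigma)=\frac1k\operatorname{tr}(F\Sigma)=-1.$$

The diagonals of $Q$ and $X$ are nonnegative, so $-\langle Q^\circ,X\rangle\ge1$.

Pad $Q$, $X$, $\xi$ and $\zeta$ with zeros up to order $n$, and replace $Q$ by $Q^\circ$. This preserves (9), (14) and the last inequality. Proposition 4.1 gives $g_{\rm split}(Q)\ge1/6$, and so

$$\frac{g_{\rm split}(Q)}{g^*(Q)}\ge\frac{k}{6(2\mu+8c_1)}.$$

Since $k\ge\ln n/\ln100-3$, the lower bound follows. The matching upper bound follows from (1) and Proposition 1.2. □

By Propositions 3.1 and 4.1, the matrix $I+X^\circ/6$ from this proof satisfies every distance inequality (8). So the semidefinite relaxation still has worst-case ratio $\Theta(\log n)$ after the exact distances to all subspaces of $\mathbb R^n$ are imposed as constraints.

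## 5. Conclusions and perspectives

With bounds measured from the mean of the objective, the spectral bound can improve on the semidefinite relaxation by a factor asymptotic to $\sqrt{(\pi/2)\ln n}$, and by no more. A single distance already achieves this factor. Using all the distances, modifying the diagonal and splitting the matrix do not increase it. They also leave the worst-case ratio to the optimum at order $\log n$, even for nonnegative weights. These results concern the excess of a cut over half the total weight. They do not determine the worst-case ratio for the cut weight itself.

Two questions remain open. The first is to find the leading constants in Theorem 4.3, which may differ for $g_{\rm shift}$ and $g_{\rm split}$. The second is whether the ratio to the optimum becomes bounded if, in (6), projections are replaced by matrices with at most three distinct eigenvalues, each solved exactly.
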